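# The Semi-Adjacent Parameter of $k$-Way Margins in Random Binary Data

Claude

*Autonomous unpublished manuscript*

## Abstract

When a statistic is published exactly, changing one person's record can force compensating changes to other records. In semi-differential privacy (Semi-DP), the number of records involved is called the semi-adjacent parameter, and it is the factor by which the invariant inflates the privacy loss. We determine this parameter, including its leading constant, when all $k$-way margins of $p$ binary attributes are invariant and the records are independent and uniform. For fixed $k\ge2$ and any population size between $p^k\log^3p$ and $\exp(p^{o(1)})$, its value at the confidential database is, with high probability,
$$(1+o(1))\,\frac{k-1}{2\,k!}\,p^{k-1}\log_2p .$$
That many changes let any individual take any record, and fewer fail for almost every record. Throughout this range, enlarging the population does not reduce the cost of the invariant to first order. The result extends to independent records whose laws are within a factor $\exp(p^{o(1)})$ of uniform, with a correspondingly larger minimum population.

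## 1. Introduction

Statistical agencies often publish differentially private (DP) outputs (Dwork et al., 2006) next to exact counts, called invariants. An observer can then discard every database that disagrees with those counts. An individual can claim a different record only if the rest of the database can be repaired to restore the invariant.

Cho and Awan (2024) built their Semi-DP framework on this observation. If a repair involves $a$ records, an $f$-DP mechanism protects the individual at level $f^{\circ a}$. They call $a$ the semi-adjacent parameter and prove that $a\le p+1$ for the one-way margins of $p$ features. They close by calling for a better understanding of how the structure of an invariant governs privacy.

Most statistical tables are cross-tabulations, and for these the one-way argument is unavailable. One-way margins can be repaired a feature at a time. With overlapping tables, each correction disturbs other tables, so it is unclear whether a repair exists at all. If one does, it is natural to hope that a large population makes it cheap, since there are many records to choose from.

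This paper settles both questions for random binary data, in the range of population sizes stated above. Every repair exists. Its cost has a sharp value that depends on the number of attributes and the order of the tables, but not on the size of the population.

### 1.1 Related Literature

Semi-privacy originates with Awan and Vadhan (2023). Kifer and Machanavajjhala (2011) and He et al. (2014) studied neighboring databases induced by public constraints. Other treatments of invariants include Gong and Meng (2020), Gao et al. (2022) and Bailie et al. (2025). To our knowledge, none of these determines the repair cost for overlapping tables at a typical database.

Margin-preserving moves are central to algebraic statistics (Diaconis and Sturmfels, 1998). A move that changes the histogram but no $k$-way margin involves at least $2^k$ records (Kahle, 2010), and the moves required in the worst case can be arbitrarily complicated (De Loera and Onn, 2006). These results do not say which moves are available at a random database.

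Kasiviswanathan et al. (2010, 2013) reconstruct one secret column from $k$-way margins when the other columns are known and there are at most about $p^{k-1}$ records. Related work treats binary matrix factorization (Kueng and Tropp, 2021; Barbier et al., 2024) and the linear independence of Boolean tensor powers (Luh, 2026). Our lower bound must hold for every small subset of a much larger population, and against arbitrary replacement records.

Our proofs adapt several known ideas. The heuristic count behind the constant is that of Erdős and Rényi (1963) for coin weighing. Section 4 combines Lindeberg replacement with an idea resembling rate splitting (Rimoldi and Urbanke, 1996). It also uses Fourier estimates in the style of Halász (1977) and the potential method of Guruswami et al. (2002). Section 5 uses the coupling of Marton (1986). Section 6 uses cumulants as in independent component analysis (Comon, 1994), and a count of sparse low-rank matrices as in Golovnev et al. (2018).

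### 1.2 Our Contributions

- **The exact first-order cost.** For fixed $k\ge2$ and independent, nearly uniform binary records, Theorem 3 determines the semi-adjacent parameter at the confidential database. Corollary 5 gives the resulting privacy accounting.
- **Every replacement can be repaired.** For uniform data with at least $p^k\log^3p$ records, we construct an exact repair for every individual and every target record.
- **Choosing the helpers does not help.** For uniform data with at most $\exp(p^{o(1)})$ records, no substantially smaller set of changes can produce a record unrelated to the existing ones.

### 1.3 Paper Organization

Section 2 fixes notation, and Section 3 states the main theorem. Section 4 gives an entropy bound used in both directions. Sections 5 and 6 present the upper and lower bounds. Section 7 discusses limitations. All proofs are in Appendix A.

## 2. Preliminaries

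### 2.1 Semi-Differential Privacy

Let $\mathcal D=(\{0,1\}^p)^n$. A database $X\in\mathcal D$ has rows, or records, $X_1,\dots,X_n$. Write $d(X,Y)$ for the number of rows in which two databases differ, and set $A_a(X,Y)=\mathbf 1\{d(X,Y)\le a\}$.

The tradeoff function $\mathsf T(P,Q)(\alpha)$ is the least type II error of a test of $P$ against $Q$ with type I error at most $1-\alpha$. A mechanism $M$ is $(\mathcal D,A_a,f)$-DP if $\mathsf T(M(X),M(Y))\ge f$ whenever $A_a(X,Y)=1$. By group privacy, $(\mathcal D,A_1,f)$-DP implies $(\mathcal D,A_a,f^{\circ a})$-DP. For the Gaussian tradeoff function $G_\mu$, we have $G_\mu^{\circ a}=G_{a\mu}$ (Dong et al., 2022).

Given an invariant $T(X)=t$, Semi-DP replaces $\mathcal D$ by $\mathcal D_t=\{Y:T(Y)=t\}$. We write $\mathcal D_t^i=\{Y_i:Y\in\mathcal D_t\}$.

### 2.2 Margins and Information Inequalities

Publishing all $k$-way tables is equivalent to publishing
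$$T(X)=\Big(\sum_{i}\prod_{j\in S}X_{ij}\Big)_{S\subseteq[p],\ |S|\le k}.$$
If attributes are coded by $\pm1$, it is equivalent to publishing $\sum_iX_i^{\otimes r}$ for every $r\le k$.

Throughout, $k\ge2$ and $\eta\in(0,1)$ are fixed and $p\to\infty$. Implicit constants may depend on $k$ and $\eta$. "With high probability" means with probability $1-o(1)$. Logarithms are natural unless a base is shown.

We write $H$, $I$ and $\mathrm{KL}$ for entropy, mutual information and relative entropy. Besides Pinsker's inequality, we use the Donsker–Varadhan inequality and one of its consequences:
$$\mathrm{KL}(Q\|P)\ge\mathbb E_Q\phi-\log\mathbb E_Pe^\phi,\qquad Q(\mathcal E)\le\frac{\mathrm{KL}(Q\|P)+\log2}{\log(1/P(\mathcal E))}.\tag{1}$$
We also use Marton's inequality: if $P$ is a product of $m$ laws, then $Q$ and $P$ can be coupled with expected Hamming distance at most $\sqrt{m\,\mathrm{KL}(Q\|P)/2}$.

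## 3. The Semi-Adjacent Parameter

**Definition 1** (Repair cost). For $X\in\mathcal D_t$, an individual $i$ and a record $y$, let
$$a(X;i,y)=\min\{d(X,Y):Y\in\mathcal D_t,\ Y_i=y\},$$
where $\min\emptyset=\infty$. The semi-adjacent parameter at $X$ is $a(X)=\max_i\max_{y\in\mathcal D_t^i}a(X;i,y)$.

**Remark 2.** This is the quantity that Cho and Awan bound in their proof for one-way margins. Their formal definition also minimizes over the starting database. That minimum is at most 2 whenever some conforming database contains both records, because two rows can be swapped. It then says nothing about the neighbors of the confidential database, so we keep the starting point fixed.

Define
$$a^*=a^*(p)=\frac{k-1}{2\,k!}\,p^{k-1}\log_2p .$$

**Theorem 3.** *Let all $k$-way margins be invariant. Suppose the records are independent and, for some $\Gamma=\Gamma(p)\ge1$,*
$$\Gamma^{-1}\le2^p\,\mathbb P(X_i=x)\le\Gamma\quad\text{for all }i\text{ and }x.$$

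*(a) If $n\ge\Gamma p^k\log^3p$, then with high probability $a(X;i,y)\le(1+\eta)a^*$ for all $i$ and all $y\in\{0,1\}^p$.*

*(b) If $\log(n\Gamma)\le p^{o(1)}$, then with high probability there is a set $\mathcal Y$, containing all but a fraction $1/(np)$ of $\{0,1\}^p$, such that $a(X;i,y)>(1-\eta)a^*$ for all $i$ and all $y\in\mathcal Y$.*

*Under both conditions, $a(X)/a^*\to1$ in probability.*

**Example 4.** For uniform records and $n=p^{b}$, with any fixed $b>k$, the parameter is asymptotic to $\frac14p\log_2p$ for two-way tables and to $\frac16p^2\log_2p$ for three-way tables. The exponent $b$ does not appear. Some upper limit on $n$ is necessary, since a swap suffices once every possible record occurs in the data.

The constant has a simple interpretation. A group of $m$ records holds $mp$ bits, and its margins hold at most about $\frac12\binom pk\log_2m$ bits. These quantities balance at $m\sim a^*$. This count proves neither bound: spare bits need not produce a prescribed record, and a shortage of bits does not exclude structured repairs.

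**Corollary 5** (Privacy accounting). *Under both conditions of Theorem 3, the following hold with high probability.*

1. *For every $(\mathcal D,A_1,f)$-DP mechanism $M$, every $i$ and every $y$, some $Y\in\mathcal D_t$ with $Y_i=y$ satisfies $\mathsf T(M(X),M(Y))\ge f^{\circ\lceil(1+\eta)a^*\rceil}$.*
2. *For every $\mu>0$, there is a $(\mathcal D,A_1,G_\mu)$-DP mechanism $M$, depending on $X$, with $\mathsf T(M(X),M(Y))\le G_{(1-\eta)a^*\mu}$ for every $Y\in\mathcal D_t$ that contains a record of $\mathcal Y$.*

Thus an analysis of these pairs that uses only the mechanism's Gaussian DP parameter cannot improve on the factor $a^*$ to first order.

## 4. Information in the Margins of Selected Records

The records used in a repair are not a random sample. Selecting $m$ records out of $n$ can bias their law by about $m\log n$ in relative entropy. We therefore need an entropy bound that tolerates such a bias.

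**Theorem 6.** *There is $c>0$ such that the following holds for large $p$ and $m=\lfloor(1-\eta)a^*\rfloor$. If the law of $X\in\{0,1\}^{m\times p}$ has relative entropy at most $mp^c$ with respect to the uniform law, then*
$$H(X\mid T(X))\le mp^{1-c}.$$

The proof removes one column at a time. The leading digits of the margins involving a column nearly determine that column, given the others. The remaining digits are at least as informative as the margins of a known sparse column. We can therefore replace unknown columns by known sparse ones, with little decrease in conditional entropy, until nothing is unknown.

**Corollary 7.** *There is $c>0$ such that the following holds for large $p$ and $1\le m\le(1-\eta)a^*$. For uniform $X\in\{\pm1\}^{m\times p}$, except with probability $\exp(-mp^c)$, at most $\exp(mp^{1-c})$ tables $Y\in\{\pm1\}^{m\times p}$ satisfy $\sum_iY_i^{\otimes k}=\sum_iX_i^{\otimes k}$.*

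**Corollary 8.** *For $m=\lceil(1+\eta)a^*\rceil$ and uniform $X\in\{0,1\}^{m\times p}$,*
$$\iota(m,p):=I(X_{11};T(X)\mid X_{12},\dots,X_{1p})\to0 .$$

## 5. Constructing a Repair

By Corollary 8, a pool of slightly more than $a^*$ uniform helpers hides any one attribute of the target individual. Resampling subject to the margins therefore corrects about half of the attributes that are still wrong.

After resampling, the helpers are no longer uniform given the outcome. Recruiting a new pool each round would cost a factor of $\log p$. Instead, we restore exact uniformity by replacing a few helpers.

**Algorithm 1** (Repair by resampling and refreshing)

*Input:* the current record $z=x$, the target $y$, and a supply of independent uniform records.

1. Set $m=\lceil(1+\eta)a^*\rceil$ and take $m-1$ records from the supply as helpers.
2. Repeat Steps 3 and 4 for $\lceil6\log p\rceil$ rounds.
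3. *Resample.* Let $J=\{j:z_j\ne y_j\}$. Replace the table formed by $z$ and the helpers with a uniformly chosen table that has the same margins and whose first row $z'$ agrees with $z$ outside $J$.
4. *Refresh.* Process the resampled helpers $h_1,\dots,h_{m-1}$ in order. Let $g_i$ be the density of $h_i$, relative to the uniform law, given $z,z',h_1,\dots,h_{i-1}$. Keep $h_i$ with probability $\min\{1,1/g_i(h_i)\}$. Otherwise retire it with its current value, and inspect new supply records until one is accepted in its place, accepting $u$ with probability $(1-g_i(u))_+$. Finally, set $z=z'$.

**Proposition 9.** *There is $n_0=O(p^{k-1}\log^2p)$ such that the following holds for large $p$ and all $x,y$. With probability at least $1/2$, Algorithm 1 changes $x$ into $y$, inspects at most $n_0$ supply records, and alters at most $(1+2\eta)a^*$ records. It always preserves the margins.*

## 6. Ruling Out Cheaper Repairs

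In this section attributes are coded by $\pm1$. Call a record $y$ *unrelated* to $X$ if $|\langle y,X_i\rangle|\le4\sqrt{p\log n}$ for every $i$.

**Proposition 10.** *Let $X$ be uniform, with $n\ge p$ and $\log n=p^{o(1)}$. With high probability, no $Y\in\mathcal D_t$ with $d(X,Y)\le(1-\eta)a^*$ contains a record unrelated to $X$.*

The proof has two parts. First, Corollary 7 and the next lemma show that the new records in a cheap repair are mostly small perturbations of the old ones, up to sign. Second, a rank argument shows that such perturbations cannot cancel.

**Lemma 11** (Rigidity). *Let $\lambda$ be large, and let $u_1,\dots,u_m,v_1,\dots,v_m$ be unit vectors in a Euclidean space. Suppose that:*

1. *$\sum_{i,l}\langle u_i,u_l\rangle^2\le m\lambda$;*
2. *for all but $m/\lambda$ indices $i$, we have $\max_{l\ne i}|\langle u_i,u_l\rangle|\le\lambda^{-4}$;*
3. *there are random $x,y\in\{\pm1\}^m$, each of entropy at least $m(\log2-\lambda^{-300})$, with $\sum_ix_iu_i=\sum_iy_iv_i$ almost surely.*

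*Then $\max_l|\langle u_i,v_l\rangle|\ge1-C_0/\lambda$ for all but $C_0m/\lambda$ indices $i$, where $C_0$ is an absolute constant.*

## 7. Conclusion and Discussion

For the data in Theorem 3, publishing every $k$-way table leaves each individual able to claim any record. The claim requires changing about $a^*$ records, and this number stays the same over a very wide range of population sizes. Under Semi-DP accounting, a Gaussian DP parameter is multiplied by $a^*$, and a zero-concentrated DP budget by its square.

The result has several limitations. It is asymptotic, keeps $k$ fixed, and assumes independent, nearly uniform binary records, so it gives no numerical guarantee for a particular census. The upper bound concerns the confidential database, rather than every member of $\mathcal D_t$. Algorithm 1 proves that repairs exist, but we do not claim that it is efficient. We leave open how the parameter falls from $a^*$ to 2 as $n$ grows to exponential size.

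## Appendix A. Proofs

### A.1 Two Lemmas on Random Sums

Let $\omega_1,\dots,\omega_N$ be independent bits with means $\theta_j$, and put $\theta_S=\prod_{j\in S}\theta_j$. For a degree $\ell$, define
$$\psi=\Big(\prod_{j\in S}\omega_j\Big)_{|S|=\ell},\qquad D=\binom N\ell,\qquad B=\prod_{|S|=\ell}(N^\ell\theta_S)^{-1/2}.$$
Write $\|\cdot\|_{\mathbb T}$ for distance to the nearest integer. Integrals over tori use Haar probability measure.

**Lemma 12.** *For $\ell\ge1$ and $\kappa,\gamma,C>0$, there is $\epsilon\in(0,1)$ such that the following holds for large $N$. Suppose that all $\theta_j\in[N^{\kappa-1},1/2]$, that $0\le K\le C\log N$, and that $g=\lceil N^{\ell-\epsilon}\rceil$. If $\psi_{s,i}$ are independent copies of $\psi$, then every atom of $\sum_{s=0}^K\sum_{i=1}^g2^s\psi_{s,i}$ has probability at most $N^{\gamma N^\ell}2^{-KD}B$.*

*Proof.* We induct on $\ell$, using a companion statement.

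> $(V_\ell)$ For all $\kappa,\gamma,C$, there is $\epsilon'>0$ such that the following holds for large $N$. If events $U_0,\dots,U_K$ have probability at least $\exp(-N^{\epsilon'})$, then
> $$Z=\{\zeta\in\mathbb T^D:\ \mathbb E[\|2^s\zeta\cdot\psi\|_{\mathbb T}^2\mid U_s]\le1/100\text{ for all }s\}$$
> has measure at most $N^{\gamma N^\ell}2^{-KD}B$.

For $\ell=0$ we have $\psi=D=B=1$, and $\zeta\in Z$ forces $\|\zeta\|_{\mathbb T}\le2^{-K}/10$. Thus $(V_0)$ holds.

*The lemma in degree $\ell$ implies $(V_\ell)$.* Apply the lemma with $\gamma/2$, and take $\epsilon'=\epsilon/2$. Let $\nu_s$ be the law of $2^s\psi$ given $U_s$. On $Z$ we have $|\hat\nu_s|\ge1/2$, so
$$|Z|\,4^{-g(K+1)}\le\int\prod_s|\hat\nu_s|^{2g}.$$
The integral is the collision probability of the conditioned sum, and so is at most its largest atom. Removing the conditioning costs a factor $\exp(g(K+1)N^{\epsilon'})=\exp(o(N^\ell))$. This proves $(V_\ell)$.

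*$(V_{\ell-1})$ implies the lemma in degree $\ell$.* Fix $j>N/\log N$. Let $\psi'$ consist of the $D'=\binom{j-1}{\ell-1}$ monomials of degree $\ell-1$ in the first $j-1$ bits. Condition on those bits in every copy. By Fourier inversion, the coordinates $S$ with $\max S=j$ take prescribed values with probability at most
$$\pi_j=\int\exp\Big(-4\theta_j\sum_{s,i}\|2^s\zeta\cdot\psi'_{s,i}\|_{\mathbb T}^2\Big)\,d\zeta .$$
Set $\gamma'=\gamma/3$ and $\delta=\min\{\kappa,\gamma'\}$. Define
$$B'=\prod_{S\subseteq[j-1],\,|S|=\ell-1}(N^{\ell-1}\theta_S)^{-1/2},\qquad\beta_j=N^{2\gamma'N^{\ell-1}}2^{-KD'}(N\theta_j)^{-D'/2}B'.$$
Let $K'\ge0$ be the largest integer with $4^{K'}\le N^{1-\delta}\theta_j$, and put $v=4^{-K'}/(200(K+1))$.

Expose the copies in rounds $i=1,\dots,g$. Let $\pi$ be the integral formed from the rounds exposed so far, and let $\mathfrak m$ be the probability measure whose density is proportional to its integrand. That density is at most $1/\pi$. Define
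$$U_s=\Big\{\int\|2^s\zeta\cdot\psi'\|_{\mathbb T}^2\,d\mathfrak m\le v\Big\}.$$
We claim that, for a suitable $\epsilon'>0$, if $\pi>\beta_j$ then some $U_s$ has probability below $\exp(-N^{\epsilon'})$.

Suppose otherwise. By Markov's inequality, a set of $\mathfrak m$-measure at least $1/2$ satisfies
$$\sum_s\mathbb E[\|2^s\zeta\cdot\psi'\|_{\mathbb T}^2\mid U_s]\le4^{-K'}/100 .$$
Put $U_s=U_K$ for $K<s\le K+K'$. The set then lies in the $Z$ of $(V_{\ell-1})$, taken with $j-1$ bits and with $K+K'$ in place of $K$. Since $j=N^{1-o(1)}$, that statement, with adjusted constants, gives
$$\pi/2\le N^{\gamma'N^{\ell-1}}2^{-(K+K')D'}B'<\beta_j/2 .$$
This contradiction proves the claim.

So while $\pi>\beta_j$, each round has a copy outside its $U_s$, except with conditional probability $\exp(-N^{\epsilon'})$. Such a round multiplies $\pi$ by at most $1-2\theta_jv\le1-N^{\delta-1-o(1)}$. Take $\epsilon=\frac12\min\{\delta,\epsilon',1\}$. Since $\log(1/\beta_j)\le O(N^{\ell-1}\log N)$, any $g/2$ such rounds bring $\pi$ below $\beta_j$. Hence
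$$\mathbb P(\pi_j>\beta_j)\le2^g\exp(-gN^{\epsilon'}/2)\le\exp(-N^{\ell+\epsilon'/3}).$$

Conditioning on the columns in order bounds each atom by $\prod_j\beta_j+\sum_j\mathbb P(\pi_j>\beta_j)$. The columns $j\le N/\log N$ account for only $o(N^\ell)$ coordinates, so the product is at most $N^{(2\gamma'+o(1))N^\ell}2^{-KD}B$. The sum is negligible in comparison. ∎

From now on, let $\ell=k-1$ and $\rho=p^{-(k-1)/k}$.

**Lemma 13.** *There is $\epsilon>0$ such that the following holds for large $p$. Let $m=\lfloor(1-\eta)a^*\rfloor$, $|N-p|\le p^{2/3}$ and $\theta_j\in\{\rho,1/2\}$. Let $\Psi$ have $m$ independent rows distributed as $\psi$. Fix a nonempty $\mathcal B\subseteq\mathbb Z^D$ with*
$$|\mathcal B|\le p^{\eta D/20}\prod_S(m\rho\theta_S)^{1/2}.$$
*Except with probability $\exp(-mp^\epsilon)$, every translate of $\mathcal B$ contains $\Psi^\top x$ for at most $\exp(mp^{-\epsilon})$ vectors $x\in\{0,1\}^m$.*

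*Proof.* The definition of $a^*$ gives $2^m=\rho^{-(1-\eta+o(1))D/2}$, and $\rho\le p^{-1/2}$. Apply Lemma 12 with $K=0$ and small $\gamma$. It gives $\epsilon_0>0$ and $g\le p^{k-1-2\epsilon_0}$ such that the largest atom $\alpha$ of a sum of $g$ copies of $\psi$ satisfies
$$2^m|\mathcal B|\,\alpha\le p^{-\eta D/10}.\tag{2}$$
Put $\delta=\exp(-p^{\epsilon_0})$. We claim that every $\phi\ge0$ on $\mathbb Z^D$ with $\|\phi\|_2=1$ and $|\operatorname{supp}\phi|\le2^m|\mathcal B|$ satisfies
$$\mathbb P\Big(\sum_z\phi(z)\phi(z-\psi)>\delta\Big)\le\delta.\tag{3}$$
Otherwise, let $\nu$ be the law of $\psi$ given this event. Then $\int|\hat\phi|^2|\hat\nu|\ge\delta$. Jensen's inequality and $|\hat\phi|^2\le|\operatorname{supp}\phi|$ give
$$\delta^{2g}\le\int|\hat\phi|^2|\hat\nu|^{2g}\le2^m|\mathcal B|\,\delta^{-g}\alpha .$$
This contradicts (2), because $\delta^{3g}=e^{-o(D)}$.

Let $f_0=\mathbf 1_{-\mathcal B}$ and $f_i(z)=f_{i-1}(z)+f_{i-1}(z-\Psi_i)$. Then $f_m(z)$ counts the $x$ with $\Psi^\top x\in z+\mathcal B$. Put $q=p^{\epsilon_0/2}$. For $a,b\ge0$, considering whether $\min(a,b)\le\max(a,b)/q$ shows that
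$$(a+b)^q\le e(a^q+b^q)+(2\sqrt q)^q(ab)^{q/2}.$$
Apply (3) with $\phi$ proportional to $f_{i-1}^{q/2}$. Except with conditional probability $\delta$, row $i$ multiplies $\sum_zf_{i-1}(z)^q$ by at most 7. Any row multiplies it by at most $2^q$.

With probability at least $1-2^m\delta^{m/q}$, at most $m/q$ rows are exceptional. In that case $\max f_m\le(|\mathcal B|\,14^m)^{1/q}=\exp(O(m/q))$. Take $\epsilon=\epsilon_0/3$. ∎

### A.2 Proof of Theorem 6

Take $\epsilon\le1/(10k)$ as in Lemma 13. Set $L=\lfloor p^{\epsilon/3}\rfloor$ and $c=\min\{\epsilon/4,\eta/30\}$.

**The replacement process.** Call the $p$ original columns *dense*. We perform $p$ steps. In each step, let $x$ be the last dense column and let $R$ denote all the other columns.

- Move each 1 of $x$ into a new vector $w^1$ independently with probability $2\rho$, so that $x=x^0+w^1$.
- Draw $w^2,\dots,w^L$ independently from the conditional law of $w^1$ given $(R,x^0)$.
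- Delete $x$. If an independent coin with heads probability $1/L$ shows heads, append $w^1,\dots,w^L$ as *sparse* columns.

All laws and entropies below are conditional on the coins already tossed. After $j$ steps, let $U_j$ be the entropy of the dense columns given the sparse columns and the margins of the whole current table. Then $U_0=H(X\mid T(X))$ and $U_p=0$.

Let $N$ be the number of columns of $R$. Call the step *regular* if $|N-p|\le p^{2/3}$. Since $\mathbb EN=p-1$, Hoeffding's inequality shows that a step is irregular with probability $O(\exp(-p^{1/4}))$. As $0\le U_j\le mp$, irregular steps contribute negligibly to $\mathbb E(U_j-U_{j+1})$.

In a regular step, let $\Psi$ be the $m\times D$ matrix of monomials of degree $k-1$ in $R$. Assign $\theta=1/2$ to dense columns and $\theta=\rho$ to sparse ones. Put $\sigma_S^2=m\rho\theta_S\ge1$ and
$$\mathcal B=\Big\{z\in\mathbb Z^D:\sum_Sz_S^2/\sigma_S^2\le Dp^{\eta/20}\Big\}.$$
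Summing a Gaussian weight over $\mathbb Z^D$ gives $|\mathcal B|\le e^D\prod_S3p^{\eta/40}\sigma_S$, so $\mathcal B$ is admissible in Lemma 13. Call $\Psi$ *good* if it satisfies the conclusion of that lemma.

**The matrix $\Psi$ is usually good.** Call the process started from the uniform law the *reference* process. Let $K_j$ be the relative entropy of the current table with respect to its reference law. Under that law, the dense columns and the appended blocks are independent.

Write $K_j=K_R+K_x$, where $K_R$ is the relative entropy of $R$ and $K_x$ is that of $x$ given $R$. The pair $(x^0,w^1)$ also has conditional relative entropy $K_x$. By the chain rule, $(x^0,w^1,\dots,w^L)$ has conditional relative entropy at most $LK_x$. The block is appended with probability $1/L$, so
$$\mathbb EK_{j+1}\le\mathbb EK_j\le mp^c .$$

Under the reference law, rows are independent. Within one row, a block is a mixture of laws $\mathrm{Bernoulli}(\vartheta)^L$, with $\mathbb E\vartheta=\rho$ and $0\le\vartheta\le2\rho$. Let $\vartheta'$ be an independent copy of $\vartheta$. The second moment of the block's density with respect to $\mathrm{Bernoulli}(\rho)^L$ is
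$$\mathbb E\Big(1+\frac{(\vartheta-\rho)(\vartheta'-\rho)}{\rho(1-\rho)}\Big)^L\le\exp(2L^2\rho^2),$$
by Hoeffding's lemma. There are at most $p$ blocks, and $p\rho^2\le1$. By Cauchy–Schwarz and Lemma 13, the reference probability that $\Psi$ is not good is at most $\exp(mL^2-mp^\epsilon/2)$. Now (1) gives
$$\mathbb P(\text{regular},\ \Psi\text{ not good})=O(p^{c-\epsilon}).\tag{4}$$

**Thinning moves the margins only slightly.** Put $\tau=\Psi^\top x$, $\tau^0=\Psi^\top x^0$ and $\tau^l=\Psi^\top w^l$. Let $\hat\tau=\lfloor\tau^0/(1-2\rho)\rfloor$, rounded coordinatewise. Given $(R,x)$, the count $\tau^0_S$ is $\mathrm{Binomial}(\tau_S,1-2\rho)$. Hence $\mathbb E[(\tau_S-\hat\tau_S)^2\mid R,x]\le2+8\rho\tau_S$.

Let $\Sigma_i$ be the number of ones of row $i$ in the sparse columns. Each step adds at most $L$ to $\Sigma_i$, with mean at most $2\rho$ given the earlier sparse columns. Thus $\mathbb E e^{\Sigma_i/L}\le e^{4p\rho/L}$. Since $L\le p\rho$, Jensen's inequality gives $\mathbb Ee^{\Sigma_i/(p\rho)}\le e^4$. Consequently,
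$$\mathbb E\sum_S\Psi_{iS}/\theta_S\le\mathbb E(2p+\Sigma_i/\rho)^{k-1}=O(p^{k-1}).$$
Using $\tau_S\le\sum_i\Psi_{iS}$ and Markov's inequality, we obtain
$$\mathbb P(\text{regular},\ \tau\notin\hat\tau+\mathcal B)=O(p^{-\eta/20}).\tag{5}$$

**The leading digits account for $x$.** Fix coins for which the step is regular. Let $\varphi$ be the conditional probability that $\Psi$ is not good or $\tau\notin\hat\tau+\mathcal B$. Let $\mathcal G$ consist of the sparse columns of $R$ and the margins of $R$.

Define $h=\lfloor\min\{m,-\log\mathbb P(x\mid R)\}\rfloor$ if $\Psi$ is good, and $h=0$ otherwise. Set $\phi=h\,\mathbf 1\{\tau\in\hat\tau+\mathcal B\}$. Since $x$ takes at most $2^m$ values, truncating at $m$ loses at most 1 in expectation. Therefore $\mathbb E\phi\ge H(x\mid R)-2-m\varphi$.

For every fixed $z$, the definition of goodness gives
$$\mathbb E\big[\exp(h\,\mathbf 1\{\tau\in z+\mathcal B\})\mid R\big]\le1+\exp(mp^{-\epsilon}).$$
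Apply (1), conditionally on $\mathcal G$, to the joint law of $(\tau,h)$ and $\tau^0$ and the product of their marginals. Since $H(h)\le\log(m+1)$, we get
$$I(\tau;\tau^0\mid\mathcal G)\ge H(x\mid R)-m\varphi-O(mp^{-\epsilon}).\tag{6}$$

**The remaining digits account for the sparse columns.** Let $U^-=H(R\mid\mathcal G)$ and $U^+$ be the values of $U_{j+1}$ after tails and heads. The triples $(R,x^0,w^l)$ have the same law for all $l$, so
$$H(\tau\mid\tau^0,\mathcal G)=H(\tau^1\mid\tau^0,\mathcal G)\ge\frac{H(\tau^1,\dots,\tau^L\mid\mathcal G)-H(\tau^0)}L .$$
Here $H(\tau^0)\le D\log(m+1)=O(m)$.

After heads, the newly observed data consist of the vectors $\tau^l$, the columns $w^l$, and $O(L^2p^{k-2})$ further counts. The columns have total entropy $O(Lm\rho\log p)$. It follows that
$$H(\tau\mid\tau^0,\mathcal G)\ge\frac{U^--U^+}L-O\Big(\frac mL+m\rho\log p+\frac{mL}p\Big).\tag{7}$$

**Conclusion.** By the chain rule,
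$$U_j\le H(R,x\mid\mathcal G,\tau)=U^-+H(x\mid R)-I(\tau;\tau^0\mid\mathcal G)-H(\tau\mid\tau^0,\mathcal G).$$
Substitute (6) and (7). The main term is $(1-1/L)U^-+U^+/L$, which is the conditional expectation of $U_{j+1}$. Averaging over the coins and using (4) and (5) gives $\mathbb EU_j\le\mathbb EU_{j+1}+o(mp^{-c})$, uniformly in $j$. Summing over the $p$ steps proves the theorem. ∎

### A.3 Proofs of Corollaries 7 and 8

*Proof of Corollary 7.* Take $c$ strictly smaller than the constant of Theorem 6 for $\eta/2$. Suppose the tables having more than $\exp(mp^{1-c})$ solutions form a set of probability greater than $\exp(-mp^c)$. Let $Q$ be uniform on this set, which is a union of solution sets.

Put $m_1=\lfloor(1-\eta/2)a^*\rfloor$. Stack $\lfloor m_1/m\rfloor$ independent samples from $Q$, and add uniform rows to obtain a table $W$ with $m_1$ rows. Its relative entropy is at most $m_1p^c$. Even given the tensor sum of each sample separately, its entropy is at least $\frac12m_1p^{1-c}$.

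The margins $T(W)$ are determined by $\sum_iW_i^{\otimes k}$ and the margins of lower order, which have entropy $O(m_1)$. Hence $H(W\mid T(W))\ge\frac13m_1p^{1-c}$, contradicting Theorem 6. ∎

*Proof of Corollary 8.* Let $F(m,p)=H(T(X))$ for a uniform $m\times p$ table. It is nondecreasing in $m$, and each count has entropy at most $\frac12\log m+O(1)$. Together with Theorem 6, applied with arbitrarily small $\eta$, this gives
$$F(m,p)=(1+o(1))\,a^*p\log2\qquad\text{for }a^*\le m\le3a^* .\tag{8}$$
Put $J(m,p)=I(X_1;T(X))=F(m,p)-F(m-1,p)$. By data processing, $J$ is nonincreasing in $m$. Adding an independent column retains the old margins. So $\iota$ is nondecreasing in $p$, and the chain rule gives $J(m,p+1)\ge J(m,p)+\iota(m,p+1)$.

Choose a fixed $\delta>0$ so small that $p'=\lfloor(1+\delta)p\rfloor$ satisfies $m_0:=\lceil a^*(p')\rceil\le(1+\eta/2)a^*(p)$. By (8),
$$(p'-p)\,\iota(m,p)\le J(m,p')\le\frac{F(m,p')-F(m_0,p')}{m-m_0}=o(p).\qquad∎$$

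### A.4 Proof of Proposition 9

Resampling preserves the margins, and refreshing changes no record's value. We show inductively that each round begins with independent uniform helpers, given the history of $z$.

Fix $J$. Complementing columns preserves both the uniform law and equality of margins. We may therefore analyze resampling as though $z$ were uniform.

For $j\in J$, the bits $z_j$ and $z'_j$ are independent and identically distributed given the margins and $z_{J^c}$. Let $q$ be their conditional mean. By Pinsker's inequality and Corollary 8,
$$\mathbb P(z'_j\ne z_j)=\tfrac12-2\,\mathbb E(q-\tfrac12)^2\ge\tfrac12-\iota(m,p)\ge\tfrac13 .$$
The resampled table is also uniform, so its helpers $h$ are independent of $z'$. Their conditional law given $(z,z')$ therefore has expected relative entropy
$$I(h;z,z')=I(h;z\mid z')\le|J|\log2 .$$
By the symmetry above, both bounds hold for each fixed $z$.

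In the refresh step, let $\delta_i$ be the total variation distance between the conditional law of $h_i$ and the uniform law. Keeping the helper contributes density $\min\{g_i,1\}$, and recruiting contributes density $(1-g_i)_+$. The resulting helper is thus uniform given $z$, $z'$ and the earlier helpers. This completes the induction.

A helper is retired with probability $\delta_i$, and each inspection succeeds with probability $\delta_i$. So each round makes at most $m$ inspections in expectation. By Pinsker's inequality, the chain rule and Cauchy–Schwarz, the expected number of recruits in the round is $\sum_i\mathbb E\delta_i\le\sqrt{m|J|}$.

After $s$ rounds, $\mathbb E|J|\le(2/3)^sp$. The algorithm therefore ends with $z=y$ with high probability. The total expected number of recruits is at most
$$\sum_{s\ge0}\sqrt{mp(2/3)^s}=O(\sqrt{mp})=o(m).$$
Only the target, the initial helpers and the recruits can be altered. Markov's inequality completes the proof, with $n_0=4m\lceil6\log p\rceil$. ∎

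### A.5 Proof of Lemma 11

Let $\Sigma_u=\sum_iu_iu_i^\top$ and $\Sigma_v=\sum_iv_iv_i^\top$. Let $\Pi$ project onto the eigenspaces of $\Sigma_u+\Sigma_v$ with eigenvalue at most $\lambda^{20}$. The complementary projection $\Pi^\perp$ has rank at most $2m\lambda^{-20}$. By hypothesis 1 and Cauchy–Schwarz,
$$\sum_i\|\Pi^\perp u_i\|^2=\operatorname{tr}(\Pi^\perp\Sigma_u)\le2m\lambda^{-9}.$$

Define $G_{il}=\langle\Pi u_i,u_l\rangle$ and $G'_{il}=\langle\Pi u_i,v_l\rangle$. Both matrices have operator norm at most $\lambda^{20}$ and row norms at most $\lambda^{10}$. Also $Gx=G'y$ and $\sum_{i,l}G_{il}^2\le m\lambda$.

All but $O(m/\lambda)$ indices $i$ satisfy hypothesis 2, $\|\Pi^\perp u_i\|\le\lambda^{-4}$ and $\sum_lG_{il}^2\le\lambda^2$. For these indices, $1-\lambda^{-8}\le G_{ii}\le1$ and $|G_{il}|\le2\lambda^{-4}$ for $l\ne i$. Hence
$$\sum_lG_{il}^4=1+O(\lambda^{-4}),\qquad\sum_lG_{il}^6=1+O(\lambda^{-4}).\tag{9}$$

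By Marton's inequality, we can couple $x$ and $y$ with uniform sign vectors $\tilde x$ and $\tilde y$ at expected Hamming distance at most $m\lambda^{-150}$. Then $\mathbb E\|G\tilde x-G'\tilde y\|^2=O(m\lambda^{-110})$. For all but $O(m/\lambda)$ indices $i$, the variables $(G\tilde x)_i$ and $(G'\tilde y)_i$ are therefore within $\lambda^{-54}$ in $L^2$.

By Khintchine's inequality, their $L^{10}$ norms are $O(\lambda^{10})$. By Hölder's inequality, their cumulants of order at most six differ by $O(\lambda^{50-54})$.

The fourth and sixth cumulants of $\sum_l\alpha_l\tilde x_l$ are $-2\sum_l\alpha_l^4$ and $16\sum_l\alpha_l^6$. So (9) also holds for $G'$ outside $O(m/\lambda)$ indices. For the remaining indices,
$$\max_l(G'_{il})^2\ge\frac{\sum_l(G'_{il})^6}{\sum_l(G'_{il})^4}=1-O(\lambda^{-4}).$$
Finally, $|\langle u_i,v_l\rangle-G'_{il}|\le\lambda^{-4}$. ∎

### A.6 Proof of Proposition 10

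We use the following observation of Odlyzko (1988). If a random vector has independent coordinates with atoms at most $1/2$, then it lies in a given affine subspace of codimension $r$ with probability at most $2^{-r}$. We also need a tensor version, similar to an estimate of Bhrushundi et al. (2020).

**Lemma 14.** *Let $\xi_1,\dots,\xi_r\in\mathbb R^b$ have mutually independent coordinates with atoms at most $1/2$. If $V$ is a subspace with $\dim V<(b/2)^r$, then $\mathbb P(\xi_1\otimes\dots\otimes\xi_r\in V)\le(2b)^r2^{-b/2}$.*

*Proof.* For $r=0$, the empty product is 1 and $V=\{0\}$. For $r\ge1$, let $V_j$ consist of the $j$th slices of those tensors in $V$ whose first $j-1$ slices vanish. Then $\sum_j\dim V_j=\dim V$, so at least $b/2$ indices have $\dim V_j<(b/2)^{r-1}$.

By induction, except with probability $b(2b)^{r-1}2^{-b/2}$, the tensor $w=\xi_2\otimes\dots\otimes\xi_r$ lies in none of these $V_j$. In that case, no vector in $\{v:v\otimes w\in V\}$ has its first nonzero coordinate at such an index. This subspace thus has codimension at least $b/2$, and Odlyzko's bound applies. ∎

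**Step 1: Properties of the population.** With high probability, $X$ has the following properties.

- **(P1)** The coordinatewise product of any two or four distinct rows has coordinate sum at most $4\sqrt{p\log n}$ in absolute value.
- **(P2)** Every submatrix with at most $p/\log^2n$ rows has operator norm $O(\sqrt p)$.
- **(P3)** If $E$ is obtained from $X$ by setting entries to zero and has rank $r$, then its support is covered by $41r\log^2n$ lines, where a line is a row or a column.

Property (P1) follows from Hoeffding's inequality. For (P2), an $m\times p$ sign matrix has norm $O(\sqrt m+\sqrt p+u)$ with probability at least $1-2e^{-u^2}$ (Vershynin, 2018, Theorem 4.4.5). Take $u=\sqrt p$ and a union bound.

For (P3), a matrix of rank $r$ is determined by the $r$ rows and $r$ columns through a nonsingular minor. So at most $(3n)^{4rw}$ matrices in $\{0,\pm1\}^{n\times p}$ have rank $r$ and at most $w$ nonzero entries per line. Each agrees with $X$ on its support with probability $2^{-|\operatorname{supp}E|}$. A union bound over $r,w\ge1$ shows that, with high probability, all those that agree have $|\operatorname{supp}E|\le20rw\log n$.

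Thus some line contains at least a fraction $1/(20r\log n)$ of the support. Setting that line to zero does not increase the rank. Repeating this operation proves (P3).

**Step 2: Reducing a cheap repair.** Suppose that $Y\in\mathcal D_t$ contains an unrelated record $y$ and that $d(X,Y)\le(1-\eta)a^*$. For $C\subseteq[p]$, cancel as many disjoint pairs of rows satisfying $X_{i,C}^{\otimes k}=Y_{l,C}^{\otimes k}$ as possible. Let $m(C)$ be the number of rows left on each side. If $|C|\ge3p/4$, the record $y$ cannot be cancelled, so $m(C)\ge1$.

Put $s=\lfloor p/\log^2p\rfloor$. Starting from $C=[p]$, delete at most $2s$ columns whenever doing so reduces $m(C)$ below half its value. This stops after $O(\log p)$ steps, with $|C|=p-O(p/\log p)$. Writing $m=m(C)$, we have
$$m(C')\ge m/2\qquad\text{whenever }C'\subseteq C\text{ and }|C\setminus C'|\le2s.\tag{10}$$

From now on, retain only the $m$ uncancelled rows of $X$ and of $Y$. Cancelled pairs agree up to sign on $C$, so
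$$\sum_iX_{i,C}^{\otimes k}=\sum_iY_{i,C}^{\otimes k},\qquad X_C^\top X_C=Y_C^\top Y_C.\tag{11}$$

We claim that $m>p/\log^2n$. The second identity gives $y_Cy_C^\top\preceq X_C^\top X_C$, so $y_C=X_C^\top\alpha$ for some $\|\alpha\|\le1$. Put $z=X^\top\alpha\in\mathbb R^p$. If $m\le p/\log^2n$, unrelatedness gives $\langle z,y\rangle\le4\sqrt{mp\log n}=o(p)$. On the other hand, (P2) gives $\langle z,y\rangle\ge|C|-\|z\|\sqrt{p-|C|}=p-o(p)$. This proves the claim.

Choose $A\subset C$ with $|C\setminus A|=s$. Call the set of retained rows of $X$, together with $A$ and $C$, a *configuration*. For each $m$ with $p/\log^2n<m\le(1-\eta)a^*$, the number of possible configurations is at most
$$n^m3^p=\exp(mp^{o(1)}).\tag{12}$$

**Step 3: The new records are close to the old ones.** Take $c\le1/2$ for which the bounds of Corollary 7 hold on all column sets of size $p-O(p/\log p)$. This is possible by applying that corollary with $\eta/2$ and decreasing its constant. Set
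$$\lambda=p^{c/700},\qquad u_i=\big(X_{i,A}/\sqrt{|A|}\big)^{\otimes(k-1)},\qquad v_i=\big(Y_{i,A}/\sqrt{|A|}\big)^{\otimes(k-1)}.$$

We first check hypotheses 1 and 2 of Lemma 11. The Gram matrix of the $u_i$ is at most twice that of the vectors $(X_i/\sqrt p)^{\otimes(k-1)}$ in the semidefinite order. So (P1) gives
$$\sum_{i,l}\langle u_i,u_l\rangle^2\le4m\big(1+m(16\log n/p)^{k-1}\big)\le m\lambda .$$
Next, suppose that $\lceil p^{0.3}\rceil$ pairs have $|\langle X_{i,A},X_{l,A}\rangle|\ge p^{0.9}$. By (P1), the coordinatewise products of these pairs have a Gram matrix of norm at most $2p$. Their squared inner products with $\mathbf 1_A$ therefore sum to at most $2p^2$. By assumption they sum to at least $p^{2.1}$, a contradiction. Hypothesis 2 follows.

Now fix a configuration. Let $\mathcal E$ be the event that hypotheses 1 and 2 hold, but some table $Y$ satisfying the first identity in (11) violates the conclusion of Lemma 11. We claim that $\mathbb P(\mathcal E)\le3\exp(-mp^c)$.

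Otherwise, intersect $\mathcal E$ with the events of Corollary 7 for both $A$ and $C$. The intersection has probability at least $\exp(-mp^c)$. Draw $X_C$ uniformly from it, and choose a violating $Y_C$ as a function of $X_C$. The bounds on the numbers of solutions give $H(Y_A\mid X_A)\le mp^{1-c}$ and $H(X_C\mid Y_C)\le mp^{1-c}$. Consequently,
$$\begin{aligned}H(X_{C\setminus A}\mid X_A,Y_A)&\ge ms\log2-2mp^{1-c},\\H(Y_{C\setminus A}\mid X_A,Y_A)&\ge ms\log2-3mp^{1-c}.\end{aligned}$$
By subadditivity and averaging, there are a column $j\in C\setminus A$ and a value of $(X_A,Y_A)$ given which the $j$th columns of $X$ and $Y$ both have entropy at least $m(\log2-p^{-c/2})$. The $j$th slice of (11) reads $\sum_iX_{ij}u_i=\sum_iY_{ij}v_i$. All hypotheses of Lemma 11 now hold, contradicting the choice of $Y$.

By (12), with high probability $\mathcal E$ occurs for no configuration. Two nearly orthogonal $u_i$ cannot both be close to $\pm v_l$. We may therefore reorder $Y$ and choose signs $\sigma_i$ so that
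$$\Delta_i=\{j\in A:Y_{ij}\ne\sigma_iX_{ij}\}\quad\text{satisfies}\quad\sum_i|\Delta_i|=O(mp/\lambda).\tag{13}$$

**Step 4: The perturbation has large rank.** Let $E$ have rows $E_i=(X_{i,A}-\sigma_i^{k-1}Y_{i,A})/2$. Every entry of $E$ is zero or the corresponding entry of $X$. If $E_i$ vanishes on a set of columns, the $i$th pair cancels on that set, because $k(k-1)$ is even.

By (10), no set of at least $3m/4$ rows of $E$ has its support covered by fewer than $\min\{s,m/4\}$ lines. By (P3), every such set has rank at least $kr_0$, where
$$r_0=\Big\lfloor\frac{\min\{s,m/4\}}{42k\log^2n}\Big\rfloor=p^{1-o(1)}.$$

Call row $i$ *light* if $|\Delta_i|\le p/(4k)$. By (13), all but $o(m)$ rows are light. Split $A$ by a fixed rule into $k$ nearly equal blocks. For at least one block, which we label $A_1$, the following holds:

> $(*)$ After deleting any set of at most $m/(5k)$ rows, the light rows of $E$ restricted to $A_1$ have rank at least $r_0$.

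Indeed, if every block failed, deleting the corresponding rows and all rows that are not light would leave at least $3m/4$ rows of rank below $kr_0$. Label the other blocks $A_2,\dots,A_k$.

**Step 5: Such a perturbation cannot cancel.** Fix a configuration, the choice of $A_1$, and signs and sets satisfying (13). These express $Y_A$ as a function of $X_A$. Condition on the entries in $A_1$, and suppose they satisfy $(*)$. We show that (11) then has probability at most $\exp(-mp^{1-o(1)})$.

Write $\tilde Y_i=\sigma_iY_i$, and define
$$F_i=\bigotimes_{b=1}^{k-1}X_{i,A_b}-\sigma_i^k\bigotimes_{b=1}^{k-1}\tilde Y_{i,A_b},\qquad r_1=\Big\lfloor\min\Big\{\frac m{10k},\frac{r_0p^{k-2}}{(5k)^k}\Big\}\Big\rfloor=mp^{-o(1)}.$$

We first show that the $F_i$ have rank at least $r_1$, except with probability $\exp(-\Omega(pr_1))$. Expose up to $2r_1$ rows on the blocks $A_2,\dots,A_{k-1}$, one at a time. Suppose the span $V$ of the exposed $F_i$ has dimension below $r_1$.

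By $(*)$, there are $r_0$ unexposed light rows whose vectors $E_{i,A_1}$ are linearly independent. For these rows, put $V_i=\{w:E_{i,A_1}\otimes w\in V\}$. The spaces $E_{i,A_1}\otimes V_i$ form a direct sum inside $V$. So one of these rows has $\dim V_i<(5k)^{-k}p^{k-2}$. Expose that row next.

In each of $A_2,\dots,A_{k-1}$, leave $\lfloor p/(2k)\rfloor$ of its entries outside $\Delta_i$ random, and condition on the others. We decouple as in Costello et al. (2006). Take two independent copies of the random entries in each block, and let $\xi_b$ be their difference. By repeated Cauchy–Schwarz, all $2^{k-2}$ resulting versions of $F_i$ lie in $V$ with probability at least $\mathbb P(F_i\in V)^{2^{k-2}}$. Their alternating sum is $2E_{i,A_1}\otimes\xi_2\otimes\dots\otimes\xi_{k-1}$. Lemma 14 gives
$$\mathbb P(F_i\in V)^{2^{k-2}}\le\mathbb P(\xi_2\otimes\dots\otimes\xi_{k-1}\in V_i)\le e^{-\Omega(p)}.$$
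For $k=2$, the product is empty and this probability is zero. The probability that $r_1$ exposures fail to increase the rank is thus at most $4^{r_1}e^{-\Omega(pr_1)}$, as required.

Now condition on $A_1,\dots,A_{k-1}$, and suppose the $F_i$ have rank at least $r_1$. By (13), all but $o(p)$ columns $j\in A_k$ belong to at most $r_1/2$ of the sets $\Delta_i$. For such a column, condition on the entries $X_{ij}$ with $j\in\Delta_i$. Then (11) prescribes the value of
$$\sum_{i:\,j\notin\Delta_i}X_{ij}F_i .$$
These $F_i$ have rank at least $r_1/2$, so the prescribed value has probability at most $2^{-r_1/2}$. The columns are independent. Altogether, the probability of (11) is at most $\exp(-\Omega(pr_1))=\exp(-mp^{1-o(1)})$.

There are only $\exp(O(mp\log p/\lambda))$ choices of signs and sets satisfying (13), and $\lambda$ is a fixed positive power of $p$. Take a union bound over these choices, the block $A_1$, the configurations in (12), and $m$. With high probability, the repair assumed in Step 2 does not exist. ∎

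### A.7 Proofs of Theorem 3 and Corollary 5

*Proof of Theorem 3(a).* The law of each record is a mixture that gives weight $1/\Gamma$ to the uniform law. With high probability, at least $\frac12p^k\log^3p$ records come from that component. Conditional on their positions, they are independent and uniform.

Apply Proposition 9 with $\eta/2$. From the uniform records, form two families of $3p$ blocks, all disjoint and of size $n_0$. For fixed $(x,y)$, a family contains no block admitting the required repair with probability at most $2^{-3p}$.

There are $4^p$ pairs $(x,y)$. So with high probability, both families admit a repair for every pair. For individual $i$, take $x=X_i$ and use a family that does not contain $i$. ∎

*Proof of Theorem 3(b).* Generate the records by rejection sampling from a sequence of independent uniform records. This takes $n\Gamma$ proposals in expectation. With probability at least $1-1/p$, the database is therefore part of a uniform database $X'$ with $n'=\lceil pn\Gamma\rceil$ rows.

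Any repair of $X$ extends to a repair of $X'$ by leaving the extra rows unchanged. Let $\mathcal Y$ be the set of records unrelated to $X'$. By Hoeffding's inequality, it omits a fraction at most $2(n')^{-7}\le1/(np)$ of all records. Proposition 10, applied to $X'$, gives the claim.

Under both conditions, part (a) shows that $\mathcal D_t^i=\{0,1\}^p$ for every $i$, with high probability. The two parts then give $a(X)/a^*\to1$ in probability. ∎

*Proof of Corollary 5.* The first claim follows from Theorem 3(a) and group privacy. For the second, fix $X$ and let $M(Y)=d(X,Y)+N(0,\mu^{-2})$. The query has sensitivity one, so $M$ is $(\mathcal D,A_1,G_\mu)$-DP. Moreover, $\mathsf T(M(X),M(Y))=G_{\mu\,d(X,Y)}$. Apply Theorem 3(b). ∎

## References

- J. Awan and S. Vadhan. Canonical noise distributions and private hypothesis tests. *Annals of Statistics*, 2023.
- J. Bailie, R. Gong and X.-L. Meng. A refreshment stirred, not shaken: Invariant-preserving deployments of differential privacy for the U.S. Decennial Census. arXiv:2501.08449, 2025.
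- J. Barbier, F. Camilli, J. Ko and K. Okajima. On the phase diagram of extensive-rank symmetric matrix denoising beyond rotational invariance. arXiv:2411.01974, 2024.
- A. Bhrushundi, P. Harsha, P. Hatami, S. Kopparty and M. Kumar. On multilinear forms: Bias, correlation, and tensor rank. *RANDOM*, 2020.
- Y. H. Cho and J. Awan. Formal privacy guarantees with invariant statistics. arXiv:2410.17468, 2024.
- P. Comon. Independent component analysis, a new concept? *Signal Processing*, 1994.
- K. Costello, T. Tao and V. Vu. Random symmetric matrices are almost surely nonsingular. *Duke Mathematical Journal*, 2006.
- J. De Loera and S. Onn. Markov bases of three-way tables are arbitrarily complicated. *Journal of Symbolic Computation*, 2006.
- P. Diaconis and B. Sturmfels. Algebraic algorithms for sampling from conditional distributions. *Annals of Statistics*, 1998.
- J. Dong, A. Roth and W. Su. Gaussian differential privacy. *Journal of the Royal Statistical Society, Series B*, 2022.
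- C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.
- P. Erdős and A. Rényi. On two problems of information theory. *Publications of the Mathematical Institute of the Hungarian Academy of Sciences*, 1963.
- J. Gao, R. Gong and F.-Y. Yu. Subspace differential privacy. *AAAI*, 2022.
- A. Golovnev, O. Regev and O. Weinstein. The minrank of random graphs. *IEEE Transactions on Information Theory*, 2018.
- R. Gong and X.-L. Meng. Congenial differential privacy under mandated disclosure. arXiv:2008.10202, 2020.
- V. Guruswami, J. Håstad, M. Sudan and D. Zuckerman. Combinatorial bounds for list decoding. *IEEE Transactions on Information Theory*, 2002.
- G. Halász. Estimates for the concentration function of combinatorial number theory and probability. *Periodica Mathematica Hungarica*, 1977.
- X. He, A. Machanavajjhala and B. Ding. Blowfish privacy: Tuning privacy-utility trade-offs using policies. *SIGMOD*, 2014.
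- T. Kahle. Neighborliness of marginal polytopes. *Beiträge zur Algebra und Geometrie*, 2010.
- S. Kasiviswanathan, M. Rudelson, A. Smith and J. Ullman. The price of privately releasing contingency tables and the spectra of random matrices with correlated rows. *STOC*, 2010.
- S. Kasiviswanathan, M. Rudelson and A. Smith. The power of linear reconstruction attacks. *SODA*, 2013.
- D. Kifer and A. Machanavajjhala. No free lunch in data privacy. *SIGMOD*, 2011.
- R. Kueng and J. Tropp. Binary component decomposition, Part I: The positive-semidefinite case. *SIAM Journal on Mathematics of Data Science*, 2021.
- K. Luh. Linear independence of random Boolean tensor powers at the dimension threshold. arXiv:2609.23858, 2026.
- K. Marton. A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory*, 1986.
- A. Odlyzko. On subspaces spanned by random selections of ±1 vectors. *Journal of Combinatorial Theory, Series A*, 1988.
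- B. Rimoldi and R. Urbanke. A rate-splitting approach to the Gaussian multiple-access channel. *IEEE Transactions on Information Theory*, 1996.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
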